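# EXACT HIGH-DIMENSIONAL MSD LIMITS FOR TWO NETWORKS LEARNING A CONTRACTIVE GAME OVER A RATE-LIMITED LINK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two networks play a game whose Nash equilibrium drifts as a martingale. Each knows only its own risk, and whatever it learns about its opponent must cross one digital link. We determine the smallest attainable worst-case mean-square deviation (MSD) exactly. The result holds for games with $\gamma$-Lipschitz best responses, $\gamma<1$, in the limit of large and equal action dimensions, with unlimited resources inside each team. The optimal learning curves of both teams are generated by an explicit $2\times2$ matrix. When the link carries $R$ bits per coordinate and interval in each direction, and the squared drift per interval is at most $q$, the optimal steady-state MSD of each team is $\gamma^2q/(2^{2(1-\gamma^2)R}-1)$. A quantized best-response form of competing diffusion attains these limits. Conversely, on a family of quadratic games, every interactive randomized strategy has exponentially small probability of beating the learning curves by a fixed margin.

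**Index Terms**— Network competition, Nash equilibrium, mean-square deviation, rate–distortion theory, competing diffusion

## 1. INTRODUCTION

Teams of agents, such as rival firms or robot swarms, usually communicate well internally and poorly with each other. The competing diffusion (CD) algorithm [2, 3] was designed for this situation. Shashkov, Pavan, Cai and Sayed [1] showed that CD is stable even when one pair of nodes joins the two teams, and they derived its MSD. Their link, however, carries real vectors without error, and their formula describes one algorithm. It remains to determine how well two teams can possibly perform over a weak link.

This work answers that question for large action dimension. A party that observes a Gaussian random walk can describe it, at $R$ bits per coordinate and step, with the optimal distortion $D_i=2^{-2R}(D_{i-1}+q_i)$ [11, 12]. For the equilibrium of a game with $\gamma$-Lipschitz best responses, we prove that the scalar rate is replaced by a matrix:

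$$d_i=2^{-2\Lambda}(d_{i-1}+q_i\mathbb 1),\qquad \Lambda=\begin{bmatrix}R_1&-\gamma^2R_1\\-\gamma^2R_2&R_2\end{bmatrix},\qquad d_0=0. \tag{1}$$

Here $R_t$ is the rate at which Team $t$ transmits, $2^{-2\Lambda}$ is a matrix exponential, and $d_i=\mathrm{col}\{d_i^x,d_i^y\}$. The optimal MSDs of Teams 1 and 2 are $\gamma^2d_i^y$ and $\gamma^2d_i^x$. With equal rates, each bit is worth exactly $1-\gamma^2$ of a bit of ordinary source coding.

The converse faces three difficulties. First, neither team knows the equilibrium, so there is no source to encode. Second, a strategy may reverse the direction of the link after every bit, and may send hashes that become useful only later. Third, an exact answer leaves no room to lose a constant factor.

Quantized equilibrium seeking is studied in [4, 5], which give sufficient bandwidths; [4] notes that the minimum bandwidth for a prescribed convergence rate is unknown. The lower bounds of [6, 7, 8] rest on packing the set of solutions and do not reflect the strength of the coupling, a limitation pointed out in [8]. The work [9] finds sharp constants for quantized gradient methods when one worker holds the whole objective. The work [10] finds the optimal order of the number of rounds for saddle problems, among gradient-span methods. Our concern is the exact value of the optimal error over all strategies.

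Within the setting above, our contributions are an algorithm that attains (1) (Theorem 1) and a strong converse for each team (Theorem 2). The converse also shows that adaptive sharing of a total bit budget cannot reduce the sum of the two errors below that of an equal split. Together they give the exact steady-state MSD (Corollary 1).

## 2. PROBLEM STATEMENT AND QUANTIZED CD ALGORITHM

Time is divided into intervals $i=1,2,\ldots$. Team 1 chooses $x\in\mathbb R^M$ and Team 2 chooses $y\in\mathbb R^M$. In interval $i$, Team $t$ has the risk $J_i^{(t)}(x,y)$, a weighted sum of the local risks of its agents. The best responses are

$$T_i^{(1)}(y)=\arg\min_xJ_i^{(1)}(x,y),\qquad T_i^{(2)}(x)=\arg\min_yJ_i^{(2)}(x,y),$$

and $(x_i^\star,y_i^\star)$ denotes the Nash equilibrium. An *environment* is a random sequence of games, independent of the randomness used by the teams.

To isolate the effect of the link, we give each team its current and past risks exactly, unlimited internal computation and communication, and both private and shared randomness. A *strategy* specifies each transmitted bit as a measurable function of this knowledge and of all earlier bits. It likewise specifies the actions $x_i,y_i$ taken at the end of interval $i$. Every finite-bit implementation of CD is a special case. We consider two links.

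- **Duplex link.** Team $t$ sends $\lfloor MR_t\rfloor$ bits per interval at equally spaced instants, with ties ordered in a fixed way.
- **Shared link.** A total of $\lfloor2MR\rfloor$ bits is sent per interval. The earlier bits and the shared randomness determine who sends next.

All rates are positive and do not depend on $M$.

### 2.1. The Quantized CD Algorithm

As in CD, the teams alternate between a within-team stage and a cross-team inference stage. We take the first stage to deliver an exact best response. The second stage sends quantized differences, as in [14], using random spherical codes [13].

Each interval is cut into $n$ slots. In each slot, Team $t$ uses a fresh shared codebook of $2^{MR_t/n-O(\log M)}$ independent uniform unit vectors. Let $\rho_t$ be the expected largest inner product between a codeword and a fixed unit vector. Let $K=6/(1-\gamma)$, and let $\gamma$ and $\bar q$ be as in Assumptions 1 and 2 below.

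---

**Algorithm 1** Quantized competing diffusion.

**initialize** common variables $x'=y'=0$ and $r=K\sqrt{\bar q}$

**for** each interval $i$, repeat steps 1–3 in each slot and then perform step 4:

1. (within-team response) Compute $u_1=T_i^{(1)}(y')-x'$ and $u_2=T_i^{(2)}(x')-y'$.
2. (transmission) Team $t$ sends the index of the codeword $c_t$ that maximizes $\langle c_t,u_t\rangle$. It also sends $\nu_t$, which is $\|u_t\|$ rounded down to a multiple of $r/M$.
3. (cross-team inference) Set $x'\leftarrow x'+\rho_1\nu_1c_1$, $\ y'\leftarrow y'+\rho_2\nu_2c_2$, and $r\leftarrow K(\max_t\nu_t+r/M+\sqrt{\bar q})$.
4. (action) Play $x_i=T_i^{(1)}(y')$ and $y_i=T_i^{(2)}(x')$.

---

Apart from rounding, the mean of the update is $x'\leftarrow(1-\rho_1^2)x'+\rho_1^2T_i^{(1)}(y')$. This is the inference step of CD with cross-team weight $\rho_1^2$, which is small when $n$ is large.

## 3. THEORETICAL ANALYSIS

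**Assumption 1 (Contractive responses).** All best responses are unique and $\gamma$-Lipschitz, for a known $\gamma\in(0,1)$. □

This is the regime of [1]. Let $\nu^{(1)},\nu^{(2)}$ be the strong convexity moduli of the teams, and let $\delta^{(21)},\delta^{(12)}$ be positive bounds on their cross-derivatives. Condition (7) of [1] holds for some step-size ratio exactly when $\delta^{(21)}\delta^{(12)}<\nu^{(1)}\nu^{(2)}$. After rescaling $y$, Assumption 1 then holds with $\gamma^2=\delta^{(21)}\delta^{(12)}/(\nu^{(1)}\nu^{(2)})$.

**Assumption 2 (Drift).** Set $x_0^\star=y_0^\star=0$. For known numbers $0\le q_i\le\bar q$, where $\bar q>0$,

$$\|x_i^\star-x_{i-1}^\star\|^2\le q_i,\qquad \|y_i^\star-y_{i-1}^\star\|^2\le q_i.$$

For $i\ge2$, both increments have zero mean given the first $i-1$ games. □

A fixed game corresponds to $q_i=0$ for $i\ge2$. Throughout the proofs we write $g=\gamma^2$.

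**Theorem 1 (Achievable performance).** *Let $\epsilon>0$. There is an $n$ such that, for all large $M$, Algorithm 1 fits the duplex link and satisfies*

$$\mathbb E\|x_i-x_i^\star\|^2\le\gamma^2d_i^y+\epsilon,\qquad \mathbb E\|y_i-y_i^\star\|^2\le\gamma^2d_i^x+\epsilon$$

*for all $i$ and all environments obeying Assumptions 1 and 2.*

*Proof.* Let $E$ be the larger of $\|x'-x_i^\star\|$ and $\|y'-y_i^\star\|$ at the start of a slot. Then $(1-\gamma)E\le\max_t\|u_t\|\le2E$, and the next value of $E$ is at most $3E+\sqrt{\bar q}$. By induction $\|u_t\|\le r$, so $\nu_t$ costs $O(\log M)$ bits.

By rotational symmetry, $\mathbb E[c_1\mid u_1]=\rho_1u_1/\|u_1\|$ when $u_1\neq0$. Put $e=x'-x_i^\star$ and condition on the past. Then

$$\begin{aligned}\mathbb E\|e+\rho_1\nu_1c_1\|^2&\le(1-\rho_1^2)\|e\|^2+\rho_1^2\|e+u_1\|^2+2Er/M\\&\le(1-\rho_1^2)\|e\|^2+\rho_1^2g\|y'-y_i^\star\|^2+2Er/M,\end{aligned}$$

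and similarly for $y'$. Up to the last term, a slot therefore multiplies the two mean-square errors by at most

$$B_n=I-\mathrm{diag}\{\rho_1^2,\rho_2^2\}\begin{bmatrix}1&-g\\-g&1\end{bmatrix}.$$

The cap $\{c:\langle c,v\rangle\ge s\}$ around a unit vector $v$ has measure $(1-s^2)^{M/2+o(M)}$ for $0<s<1$. Hence $\rho_t^2\to1-2^{-2R_t/n}$. Thus $B_n$ is nonnegative, with row sums bounded away from one as $M\to\infty$.

By Assumption 2, a change of game adds at most $q_i$ to each mean-square error. Also, the next value of $r$ is at most $K(2E+\sqrt{\bar q})+Kr/M$. For large $M$, these recursions keep $\mathbb EE^2$ and $\mathbb Er^2$ bounded uniformly in time, so rounding contributes $O(1/M)$ uniformly in time.

Finally, $B_n^n\to2^{-2\Lambda}$ as $M\to\infty$ and then $n\to\infty$. The limit is a contraction in the maximum norm, so the errors of $x',y'$ are at most $d_i+\epsilon\mathbb 1$ for all $i$. Step 4 and Assumption 1 give the claim. □

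**Theorem 2 (Strong converse).** *Fix a horizon $I_0$. For each large $M$ there is an environment of quadratic games, obeying Assumptions 1 and 2, with the following property. For every $\epsilon>0$ there is a $c>0$ such that, for all large $M$, all strategies and all $i\le I_0$, each event below has probability at most $e^{-cM}$.*

*(i) On the duplex link,*

$$\|x_i-x_i^\star\|^2\le\gamma^2d_i^y-\epsilon,\qquad\text{and likewise}\qquad\|y_i-y_i^\star\|^2\le\gamma^2d_i^x-\epsilon.$$

*(ii) On the shared link,*

$$\|x_i-x_i^\star\|^2+\|y_i-y_i^\star\|^2\le2\gamma^2D_i-\epsilon,$$

*where $D_0=0$ and $D_i=2^{-2(1-\gamma^2)R}(D_{i-1}+q_i)$.*

When $R_1=R_2=R$ we have $d_i=D_i\mathbb 1$, so Algorithm 1 also attains (ii). Sections 3.1–3.4 prove Theorem 2. We first record its consequence for the steady state.

**Corollary 1 (Optimal steady-state MSD).** *Let $q_i=q$ for all $i$, and let $d_\infty=q\,(2^{2\Lambda}-I)^{-1}\mathbb 1$. On the duplex link, over environments obeying Assumptions 1 and 2,*

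$$\lim_{M\to\infty}\ \inf_{\text{strategies}}\ \sup_{\text{environments}}\ \limsup_{i\to\infty}\ \mathbb E\|x_i-x_i^\star\|^2=\gamma^2d_\infty^y.$$

*The value for Team 2 is $\gamma^2d_\infty^x$, and Algorithm 1 approaches both values simultaneously.*

*Proof.* Since $d_i\to d_\infty$, Theorem 1 gives the upper bound. For the lower bound, concatenate independent copies of the environment of Theorem 2, translating each so that it starts at the current equilibrium. Every increment of that environment is conditionally centered (Section 3.1), so Assumption 2 holds. Given all earlier copies, any strategy is a strategy for the current copy. For large $M$, its MSD is therefore at least $\gamma^2d_{I_0}^y-2\epsilon$ at every multiple of $I_0$. Let $M\to\infty$, then $\epsilon\to0$ and $I_0\to\infty$. Team 2 is symmetric. □

### 3.1. Tools and the Hard Environment

Information is measured in nats. The symbol $Z_\theta$ denotes a fresh $N(0,\theta I/M)$ vector. Define

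$$\mathrm{mmse}(S\mid F)=\mathbb E\|S-\mathbb E[S\mid F]\|^2,\qquad \mathcal N(S\mid F)=\frac{M}{2\pi e}\,e^{2h(S\mid F)/M}.$$

We use three published facts.

**(T1)** The I-MMSE identity [17]:
$$I(S;S+Z_{1/u}\mid F)=\frac M2\int_0^u\mathrm{mmse}(S\mid S+Z_{1/v},F)\,dv\le\frac{Mu}{2}\,\mathbb E\|S\|^2.$$

**(T2)** The conditional entropy power inequality [18]: $\mathcal N(S+Z_\theta\mid F)\ge\mathcal N(S\mid F)+\theta$. Also $\mathcal N(S\mid F)\le\mathrm{mmse}(S\mid F)$.

**(T3)** Talagrand's inequality [19]: a law with divergence $D$ from the law of $L$ independent copies of $Z_1$ is within Wasserstein distance $W_2\le\sqrt{2D/M}$ of it.

For fixed $L$, the conclusion of (T3) holds up to $o(1)$ when $D$ is instead measured from a uniform orthonormal $L$-frame, or from $L$ independent uniform unit vectors. To see this, multiply by the triangular QR factor, or by the column norms, of an independent Gaussian matrix. This factor tends to the identity in $L^2$, makes the reference law Gaussian, and cannot increase the divergence.

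Let $V,U$ be Haar orthogonal matrices. For $i\le I_0$, let $a_i,b_i$ be uniform on the sphere of squared radius $(1-\eta)(1-g)q_i$. Take all of these independent, with joint law $\mathsf P_0$, and set

$$J_i^{(1)}=\tfrac12\Big\|x-\sum_{s\le i}a_s-\gamma Vy\Big\|^2,\qquad J_i^{(2)}=\tfrac12\Big\|y-\sum_{s\le i}b_s-\gamma Ux\Big\|^2. \tag{2}$$

The game stays fixed after $I_0$. The private inputs are $A=(V,a_1,\ldots,a_{I_0})$ and $B=(U,b_1,\ldots,b_{I_0})$. We have

$$x_i^\star-x_{i-1}^\star=(I-gVU)^{-1}(a_i+\gamma Vb_i). \tag{3}$$

The vector $a_i+\gamma Vb_i$ is rotation invariant and independent of the Haar matrix $VU$. For $\eta=0$, its squared norm tends to $(1-g^2)q_i$ in probability. The spectrum of $VU$ becomes uniform on the unit circle [20], and the average of $|1-ge^{\mathrm i\omega}|^{-2}$ over $\omega$ is $1/(1-g^2)$. So the squared norm of (3) tends to $q_i$ in probability, and the same holds for $y^\star$.

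We can therefore choose $\eta=\eta_M\to0$ so that, with probability at least $1/2$, all squared increments lie in their ranges $[(1-2\eta)q_i,q_i]$. Call this event $\mathcal G$. **The hard environment is $\mathsf P_0$ conditioned on $\mathcal G$.** Its law is invariant under changing the sign of any pair $(a_i,b_i)$, so every increment is conditionally centered. Assumptions 1 and 2 hold.

### 3.2. Structure of a Successful Strategy

Suppose that Theorem 2 fails for some $i$, some $\epsilon$, and one of the three events. Then, along a sequence $M\to\infty$, there are strategies for which that event has probability $e^{-o(M)}$. By averaging, we may fix their randomness. Let $\mathcal S$ be the set of inputs in $\mathcal G$ on which the event occurs, so that $\mathsf P_0(\mathcal S)=e^{-o(M)}$.

Fix a small $\tau\in(0,1)$ and then a large integer $n$. Constants $C$ depend only on $\gamma,\bar q,I_0$ and the rates. Constants $C_\tau$ may also depend on $\tau$. Limits refer to $M\to\infty$.

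Cut the bits of each interval into $n$ consecutive blocks, of equal duration on the duplex link and of nearly equal length on the shared link. Each of the first $i$ intervals then consists of one *drift step*, in which the game changes, and $n$ *link steps*, in which a block is sent. Index the resulting stages by $j=0,\ldots,m$, where $m=i(n+1)$.

At stage $j$, let $F_j$ be the transcript, let $\bar a_j,\bar b_j$ be the cumulative offsets in (2), and let $(\bar x_j,\bar y_j)$ be the equilibrium. These vectors have norm at most $C$ and vanish at $j=0$.

Call a sequence of laws $\mathsf P$ of $(A,B)$, defined for infinitely many $M$, *admissible* if it is supported on $\mathcal S$ and $D(\mathsf P\|\mathsf P_0)=o(M)$. An example is $\mathsf P_0(\cdot\mid\mathcal S)$. Call a random variable $O$ *light* if $I(O;A,B)=o(M)$. The first lemma selects a law under which light variables are useless. It is an extremal form of the pinning idea of [15].

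**Lemma 1.** *There is an admissible sequence such that, for all $j$ and $z\in\{\bar x_j,\bar y_j\}$:*

*(a) $\mathbb E[z\mid F_j,O]-\mathbb E[z\mid F_j]\to0$ in $L^2$ for every light $O$;*

*(b) $\|z-\mathbb E[z\mid F_j]\|^2$ converges in probability to a constant.*

*Proof.* Let $v_\kappa(\mathsf P)$ enumerate the finitely many quantities $\mathrm{mmse}(z\mid F_j)$, and put $\Theta(\mathsf P)=\sum_\kappa\sqrt{v_\kappa(\mathsf P)}$. Let $\Theta^*$ be the infimum of $\liminf\Theta$ over admissible sequences. A diagonal choice gives an admissible sequence with $\Theta\to\Theta^*$ along which every $v_\kappa$ converges.

Let $O$ be light, and let $\mathsf P^O$ be the conditional law of $(A,B)$ given $O$. Then

$$\mathbb ED(\mathsf P^O\|\mathsf P_0)=D(\mathsf P\|\mathsf P_0)+I(O;A,B)=o(M).$$

By the definition of $\Theta^*$, for each $\epsilon'>0$ there is a $\delta>0$ such that, for large $M$, every law on $\mathcal S$ with divergence at most $\delta M$ has $\Theta\ge\Theta^*-\epsilon'$. Markov's inequality gives $\liminf\mathbb E\Theta(\mathsf P^O)\ge\Theta^*$. On the other hand,

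$$\mathbb E\sqrt{v_\kappa(\mathsf P^O)}\le\sqrt{\mathbb Ev_\kappa(\mathsf P^O)}\le\sqrt{v_\kappa(\mathsf P)}.$$

Both inequalities must be asymptotically tight for every $\kappa$. Tightness of the second is (a). Tightness of both gives $v_\kappa(\mathsf P^O)-v_\kappa(\mathsf P)\to0$ in probability.

For (b), let $O$ be $\|z-\mathbb E[z\mid F_j]\|^2$ rounded to a multiple of $1/M$. It has entropy $O(\log M)$, so it is light. By (a), $O-v_\kappa(\mathsf P^O)\to0$ in $L^1$, which proves (b). □

From now on, all expectations refer to this sequence. Write $\hat x_j=\mathbb E[\bar x_j\mid F_j]$ and $\hat y_j=\mathbb E[\bar y_j\mid F_j]$, and let $X_j,Y_j$ be the corresponding constants in (b).

Each bit is a function of the earlier bits and of one input, so sending it cannot increase the conditional mutual information between the inputs. Since $\mathsf P_0$ is a product law,

$$I(A;B\mid F_j)\le I(A;B)\le D(\mathsf P\|\mathsf P_0)=o(M),\qquad H(F_j)\le CM. \tag{4}$$

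The next lemma says that a team's own risk adds nothing to the transcript when it predicts the opponent's equilibrium action. This lemma and the later ones also hold with the teams interchanged.

**Lemma 2.** *For every light $O$, $\ \mathbb E[\bar y_j\mid A,F_j,O]-\hat y_j\to0$ in $L^2$. Consequently, for every uniformly bounded vector $v$ that is a function of $(A,F_j)$,*

$$\langle v,\bar y_j-\hat y_j\rangle\to0\quad\text{in }L^2. \tag{5}$$

*Proof.* Drop the index $j$. We first show that

$$I(\bar y+Z_1;A\mid F)=o(M). \tag{6}$$

Fix integers $L$ and $k$. Let $\mathbf A=(A_1,\ldots,A_L)$ be conditionally independent copies of $A$ given $(B,F)$. Then $I(B;\mathbf A\mid F)\le L\,I(B;A\mid F)=o(M)$. The chain rule and (4) give

$$\mathbb ED(\mathsf P_{U\mid\bar b,F,\mathbf A}\|\mathrm{Haar})\le CM+o(M). \tag{7}$$

For $\ell=1,\ldots,L$ in turn, start from zero and apply $k$ times the map $y\mapsto\bar b+\gamma U(\bar a^{(\ell)}+\gamma V^{(\ell)}y)$, where $\bar a^{(\ell)},V^{(\ell)}$ come from $A_\ell$. Evaluate each product with $U$ by querying $U$ on the normalized component of the vector orthogonal to all earlier queries. If that component vanishes, query a new orthogonal unit vector chosen by a fixed rule. Let $\Gamma_\ell$ collect the $k$ answers of run $\ell$.

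For fixed $(\bar b,\mathbf A)$, each query is determined by the earlier answers. If $U$ were Haar, the $Lk$ answers would therefore form a uniform orthonormal frame. (Invariance is used in a similar way in the query lower bounds of [16].) This reference law does not depend on $\mathbf A$, so (7) implies

$$I(\Gamma_1,\ldots,\Gamma_L;\mathbf A\mid\bar b,F)\le CM+o(M).$$

Hence some $\ell$ satisfies $I(\Gamma_\ell;A_\ell\mid\Gamma_{<\ell},\bar b,F)\le CM/L+o(M)$. The pair $(\bar b,\Gamma_{<\ell})$ is a function of $(B,A_{<\ell})$, so its mutual information with $A_\ell$ given $F$ is at most $I(B;A\mid F)$. With $\Gamma=(\bar b,\Gamma_{\le\ell})$, we obtain

$$I(\Gamma;A_\ell\mid F)\le CM/L+o(M).$$

Let $y^{(\ell)}$ be Team 2's equilibrium action for the inputs $(A_\ell,B)$. The iterated map is a $g$-contraction, so $y^{(\ell)}$ is within $Cg^k$ of the span of $\Gamma$, whose dimension is at most $Lk+1$. Applying the Gaussian capacity bound on this span and on its complement gives

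$$I(y^{(\ell)}+Z_1;A_\ell\mid F)\le I(\Gamma;A_\ell\mid F)+\tfrac{Lk+1}{2}\ln(1+CM)+CMg^{2k}.$$

The triple $(A_\ell,B,F)$ has the law of $(A,B,F)$. Divide by $M$, let $M\to\infty$, and then let $L,k\to\infty$. This proves (6).

By (6) and the lightness of $O$, there are positive numbers $\omega_M\to0$ such that $I(\bar y+Z_{1/u};A,O\mid F)\le\omega_MM$ for all $u\le1$. This information equals

$$I(\bar y;\bar y+Z_{1/u}\mid F)-I(\bar y;\bar y+Z_{1/u}\mid F,A,O).$$

By (T1) and monotonicity of the MMSE, it is at least

$$\frac{Mu}{2}\big[\mathrm{mmse}(\bar y\mid F,\bar y+Z_{1/u})-\mathrm{mmse}(\bar y\mid F,A,O)\big].$$

Take $u=\sqrt{\omega_M}$. Then $\bar y+Z_{1/u}$ is light, so by Lemma 1(a) the first MMSE equals $\mathrm{mmse}(\bar y\mid F)-o(1)$. The bracket is at most $2\sqrt{\omega_M}$, which proves the first claim.

For (5), take $O$ to be $\langle v,\bar y-\hat y\rangle$ rounded to a multiple of $1/M$. That inner product is then within $2/M$ of $\langle v,\mathbb E[\bar y\mid A,F,O]-\hat y\rangle$. □

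The action $x_i$ is a function of $(A,F_m)$, and $\bar x_m=\bar a_m+\gamma V\bar y_m$. Lemma 2 and its counterpart therefore give

$$\mathbb E\|x_i-x_i^\star\|^2\ge gY_m-o(1),\qquad \mathbb E\|y_i-y_i^\star\|^2\ge gX_m-o(1). \tag{8}$$

It remains to bound $X_m$ and $Y_m$ from below.

### 3.3. The Effect of One Block of Bits

We follow a slightly noisy version of Team 1's response to the public estimate,

$$S_j=\bar a_j+\gamma V\hat y_j+Z_\tau,$$

with the same noise for all $j$. Whenever $\hat y_j$ improves, $S_j$ moves. The next lemma shows that this movement looks like fresh Gaussian noise to an observer of the link.

**Lemma 3.** *For a link step $j\to j+1$, let $\xi=S_{j+1}-S_j$ and $\sigma_j=g(Y_j-Y_{j+1})$. Then $\mathbb E\|\xi\|^2\to\sigma_j$, and $\mathbb E[\xi\mid S_j,F_j]\to0$ in $L^2$. Moreover, there is a vector $\xi'\sim N(0,\sigma_jI/M)$, independent of $(S_j,F_{j+1})$, with*

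$$\mathbb E\|\xi-\xi'\|^2\le C\sigma_j/n+o(1).$$

*Proof.* Put $w=\hat y_{j+1}-\hat y_j$, so that $\xi=\gamma Vw$. By (5), $\langle w,\bar y_j-\hat y_{j+1}\rangle\to0$. Lemma 1(b) then gives $g\|w\|^2\to\sigma_j$ in probability.

Applying (5) at both stages shows that $\langle v,w\rangle\to0$ in $L^2$ for every bounded function $v$ of $(A,F_j)$. The choice $v=\mathbb E[w\mid A,F_j]$ shows that this conditional mean tends to zero, which proves the claim about $\mathbb E[\xi\mid S_j,F_j]$. Choosing a leading unit eigenvector of $\Sigma=\mathbb E[ww^{\mathsf T}\mid A,F_j]$ shows that $\mathbb E\|\Sigma\|\to0$.

If $\sigma_j=0$, take $\xi'=0$. Otherwise, fix $L$ and let $\Pi$ be the new block. Draw conditionally independent copies $\Pi_1,\ldots,\Pi_L$ of $\Pi$ given $(A,F_j)$, independently of $Z_\tau$, and let $w_\ell$ be the corresponding increments. For $\ell\ne\ell'$ we have $\mathbb E\langle w_\ell,w_{\ell'}\rangle^2=\mathbb E\,\mathrm{Tr}\,\Sigma^2\to0$.

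Put $\mathcal R=(F_j,S_j,\Pi_1,\ldots,\Pi_L)$. Gram–Schmidt gives orthonormal vectors $e_\ell$, which are functions of $\mathcal R$, with $\gamma w_\ell-\sqrt{\sigma_j}\,e_\ell\to0$ in $L^2$. Each block has at most $CM/n$ bits, and $I(A;S_j\mid F_j)\le C_\tau M$ by (T1). Hence

$$\mathbb ED(\mathsf P_{V\mid\mathcal R}\|\mathrm{Haar})\le(C_\tau+LC/n)M.$$

Apply (T3) to the frame $(Ve_1,\ldots,Ve_L)$ conditionally on $\mathcal R$. This couples the frame to a Gaussian matrix independent of $\mathcal R$, with total mean-square error at most $2(C_\tau+LC/n)+o(1)$. Some column $\ell$ carries at most a fraction $1/L$ of this error. Since $(A,F_j,S_j,\Pi_\ell)$ has the law of $(A,F_j,S_j,\Pi)$,

$$\limsup\mathbb E\,W_2^2\big(\mathsf P_{\xi\mid S_j,F_{j+1}},N(0,\sigma_jI/M)\big)\le2\sigma_j(C_\tau/L+C/n).$$

The left side does not depend on $L$. Let $L\to\infty$ and take conditionally optimal couplings. □

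Ordinary continuity of entropy is too weak to replace $\xi$ by $\xi'$, because the resulting errors can add up to a constant over the $n$ blocks. The next lemma uses the vanishing conditional mean to gain an additional small factor.

**Lemma 4.** *Let $S,\xi,\xi'$ have finite moments of all orders, with $\|S\|_{L^2}\le\beta$ and $\|\xi\|_{L^2},\|\xi'\|_{L^2}\le\rho\le\beta$. Put $\Delta=\xi-\xi'$. Then, for all $F$ and $u_0>0$,*

$$\begin{aligned}&\frac1{u_0}\int_0^{u_0}\big|h(S+\xi+Z_{1/u}\mid F)-h(S+\xi'+Z_{1/u}\mid F)\big|\,du\\&\qquad\le Mu_0\Big(5\sqrt{\beta\rho}\,\|\Delta\|_{L^2}+\beta\,\big\|\mathbb E[\Delta\mid S,F]\big\|_{L^2}\Big).\end{aligned}$$

*Proof.* Assume $\rho>0$. For $\lambda\in[0,1]$, let $\xi_\lambda=\xi'+\lambda\Delta$, $\ S_\lambda=S+\xi_\lambda$ and $W_\lambda=S_\lambda+Z_{1/u}$. The negative score of $W_\lambda$ given $F$ is $Mu(W_\lambda-\mathbb E[S_\lambda\mid W_\lambda,F])$. Therefore

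$$\frac{d}{d\lambda}h(W_\lambda\mid F)=Mu\,\mathbb E\langle E_\lambda,\Delta\rangle,\qquad E_\lambda=S_\lambda-\mathbb E[S_\lambda\mid W_\lambda,F]. \tag{9}$$

Put $s^2=\rho/\beta$ and $c=\sqrt{1-s^2}$. Introduce a second observation $W=S+Z'_{1/u}$, whose noise has coordinatewise correlation $c$ with the noise in $W_\lambda$. Let $E=S-\mathbb E[S\mid W,F]$. This is a function of $S$, $F$ and independent noise, so

$$|\mathbb E\langle E,\Delta\rangle|\le\beta\,\|\mathbb E[\Delta\mid S,F]\|_{L^2}. \tag{10}$$

We now compare $E$ with $E_\lambda$. Observing both $W$ and $W_\lambda$ is equivalent to observing $W$ and

$$Q_u=W_\lambda-cW=(1-c)S+\xi_\lambda+Z_{s^2/u},$$

whose noise is independent of the noise in $W$. The signal in $Q_u$ has $L^2$ norm at most $2\rho$. By (T1), $Q_{u_0}$ carries at most $2Mu_0\beta\rho$ nats about that signal. For $u\le u_0$, the variable $Q_u$ is a degraded version of $Q_{u_0}$. Subtracting the identities (T1) with and without the side information $Q_{u_0}$ gives

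$$\frac M2\int_0^{u_0}\big[\mathrm{mmse}(S\mid W,F)-\mathrm{mmse}(S\mid W,W_\lambda,F)\big]du\le I(S+Z'_{1/u_0};Q_{u_0}\mid F)\le2Mu_0\beta\rho.$$

So, on average over $u$, the second observation changes the estimate of $S$ by at most $2\sqrt{\beta\rho}$ in $L^2$. The signal in $W-cW_\lambda$ is $(1-c)S-c\xi_\lambda$, which also has norm at most $2\rho$. The same bound therefore holds for the change in the estimate of $S_\lambda$ when $W$ is added to $W_\lambda$.

Given both observations, the estimation errors of $S$ and $S_\lambda$ differ by at most $\rho$ in $L^2$. Thus the average of $\|E_\lambda-E\|_{L^2}$ is at most $4\sqrt{\beta\rho}+\rho\le5\sqrt{\beta\rho}$. Combine this with (9) and (10), and integrate over $\lambda$. □

### 3.4. Proof of Theorem 2

We propagate an entropy power, as is done for a directly observed source in [12]. For $u\in[1/(2\tau),1/\tau]$, put $Z=Z_{1/u}$, $\ \theta=\tau+1/u\le3\tau$, and

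$$N_j^x=\mathcal N(S_j+Z\mid F_j).$$

Define $N_j^y$ symmetrically. In the decomposition

$$\bar x_j-\hat x_j=(\bar a_j+\gamma V\hat y_j-\hat x_j)+\gamma V(\bar y_j-\hat y_j),$$

the two terms are asymptotically orthogonal by (5). Hence (T2) gives

$$\theta\le N_j^x\le X_j-gY_j+\theta+o(1). \tag{11}$$

**Link steps.** Let $\Pi$ be the new block. Let $M\alpha_j^x$ be $\ln2$ times the expected number of its bits sent by Team 1, and define $\alpha_j^y$ likewise. By (4),

$$I(\Pi;S_j\mid F_j)\le I(\Pi;A\mid F_j)\le H(\Pi\mid B,F_j)+o(M)\le M\alpha_j^x+o(M).$$

Take $\xi,\xi'$ from Lemma 3. Since $\xi'$ is independent of $(S_j,F_{j+1})$, convexity of divergence gives

$$I(\Pi;\xi+Z\mid S_j,F_j)\le\tfrac{Mu}2\,\mathbb E\|\xi-\xi'\|^2.$$

The sum of these two informations bounds $I(\Pi;S_{j+1}+Z\mid F_j)$. Therefore

$$h(S_{j+1}+Z\mid F_{j+1})\ge h(S_j+\xi+Z\mid F_j)-M\alpha_j^x-\tfrac{Mu}2\,\mathbb E\|\xi-\xi'\|^2-o(M).$$

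Replace $\xi$ by $\xi'$ using Lemma 4, and then apply (T2). The result is

$$N_{j+1}^x\ge(N_j^x+\sigma_j)\,e^{-2\alpha_j^x-\varepsilon_j(u)}, \tag{12}$$

where $\varepsilon_j(u)\ge0$ has average over $u$ at most $C_\tau\sigma_j^{3/4}n^{-1/2}+o(1)$. The $\sigma_j$ telescope within each interval, so their sum is at most $C$. By Hölder's inequality, $\sum_j\sigma_j^{3/4}\le Cn^{1/4}$. The averages of the $\varepsilon_j$ therefore sum to at most $C_\tau n^{-1/4}+o(1)$.

**Drift steps.** Suppose the step $j\to j+1$ introduces offsets $(a,b)$ with drift bound $q$. Let $\mathcal E$ consist of $V$, $U$ and the earlier offsets. It determines $\bar y_j$ and $F_j=F_{j+1}$.

By the chain rule, the conditional law of $(a,b)$ given $\mathcal E$ has expected divergence $o(M)$ from its law under $\mathsf P_0$. By (T3), $(a,b)$ is within $o(1)$ in $L^2$ of a pair $(a',b')$ of $N(0,(1-g)qI/M)$ vectors independent of $\mathcal E$ and of the auxiliary noises.

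The increment $\bar y_{j+1}-\bar y_j$ is a bounded linear function of $(a,b)$ with coefficients determined by $\mathcal E$. Its conditional mean given $\mathcal E$ thus tends to zero. Its squared norm tends to $q$ on $\mathcal G$. It follows that

$$\hat y_{j+1}-\hat y_j\to0,\qquad Y_{j+1}=Y_j+q,\qquad S_{j+1}-S_j-a'\to0,$$

with both limits in $L^2$. Lemma 4 and (T2) now give (12) with $\sigma_j=(1-g)q$, $\ \alpha_j^x=0$, and an error whose average is $o(1)$.

**A closed pair of inequalities.** For each $M$, choose $u$ so that the sum of all errors, for both teams, is at most its average. Pass to a subsequence along which $u$ and all the finitely many scalars above converge, and replace them by their limits. Define $\phi_j=\mathrm{col}\{\phi_j^x,\phi_j^y\}$ by

$$\phi_j^x=N_j^x+gY_j,\qquad\phi_j^y=N_j^y+gX_j.$$

From (11) and its counterpart,

$$\phi_j^x\le X_j+\theta,\qquad\phi_j^y\le Y_j+\theta,\qquad\phi_j^x-g\phi_j^y\ge N_j^x-g\theta>0, \tag{13}$$

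and the last inequality also holds with $x,y$ interchanged. On a link step, (12) reads

$$\phi_j^x\le\phi_{j+1}^x+N_{j+1}^x\big(e^{2\alpha_j^x+\varepsilon_j}-1\big).$$

Use (13), $N_{j+1}^x\le C$ and $\alpha_j^x\le C/n$. For $n$ large, we obtain on link steps

$$\begin{aligned}\phi_j^x&\le\phi_{j+1}^x+2\alpha_j^x(\phi_{j+1}^x-g\phi_{j+1}^y)+e_j,\\\phi_j^y&\le\phi_{j+1}^y+2\alpha_j^y(\phi_{j+1}^y-g\phi_{j+1}^x)+e_j,\end{aligned} \tag{14}$$

and on drift steps, componentwise,

$$\phi_j+q\mathbb 1\le\phi_{j+1}+e_j\mathbb 1. \tag{15}$$

Here $e_j\ge0$ and $\sum_je_j\le\zeta$, where $\zeta=C\tau+C_\tau n^{-1/4}$. We can make $\zeta$ arbitrarily small by choosing $\tau$ and then $n$.

**Part (i).** On the duplex link, $\alpha_j^x=R_1\ln2/n$ and $\alpha_j^y=R_2\ln2/n$. So (14) says that $\phi_j\le G\phi_{j+1}+e_j\mathbb 1$, where $G=I+(2\ln2)\Lambda/n$. The matrix $G$ has nonpositive off-diagonal entries and row sums at least one. Its inverse is therefore nonnegative, with row sums at most one, and

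$$\phi_{j+1}\ge G^{-1}\phi_j-e_j\mathbb 1.$$

Also $G^{-n}=2^{-2\Lambda}+O(1/n)$ and $\phi_0\ge0$. Together with (15), this gives $\phi_m\ge d_i-C\zeta\mathbb 1$. By (13), $X_m\ge d_i^x-C\zeta$ and $Y_m\ge d_i^y-C\zeta$. For small $\zeta$, (8) contradicts the fact that $\mathsf P$ is supported on $\mathcal S$.

**Part (ii).** On the shared link we know only that $\alpha_j^x+\alpha_j^y\le2R\ln2/n$. Consider the symmetric bilinear form

$$[\psi,\phi]=\psi^x(\phi^y-g\phi^x)+\psi^y(\phi^x-g\phi^y),\qquad\Psi(\phi)=\sqrt{[\phi,\phi]}.$$

It has signature $(1,1)$. By (13), the vectors $\phi_j$ and $\mathbb 1$ lie in its forward cone, where the reversed Cauchy–Schwarz inequality $[\psi,\phi]\ge\Psi(\psi)\Psi(\phi)$ holds.

Write $\Psi_j=\Psi(\phi_j)$, $\ s=\phi_{j+1}^x-g\phi_{j+1}^y$ and $s'=\phi_{j+1}^y-g\phi_{j+1}^x$. Both $s$ and $s'$ are positive, and

$$(1-g^2)\Psi_{j+1}^2=2ss'+g(s^2+s'^2).$$

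Hence $2ss'\le(1-g)\Psi_{j+1}^2$ and $s+s'\le C\Psi_{j+1}$. Multiply the two lines of (14) by $s'$ and $s$, respectively, and add them:

$$\Psi_j\Psi_{j+1}\le[\phi_j,\phi_{j+1}]\le\Psi_{j+1}^2+2(\alpha_j^x+\alpha_j^y)ss'+e_j(s+s').$$

Thus, however the block is divided between the teams,

$$\Psi_j\le\Big(1+\frac{2(1-g)R\ln2}{n}\Big)\Psi_{j+1}+Ce_j.$$

The same pairing applied to (15) gives $\Psi_j+q\Psi(\mathbb 1)\le\Psi_{j+1}+Ce_j$. It follows that $\Psi_m\ge\Psi(\mathbb 1)D_i-C\zeta$. Finally, $\Psi(\mathbb 1)^2=2(1-g)$ and

$$(1-g)(\phi_m^x+\phi_m^y)=[\phi_m,\mathbb 1]\ge\Psi_m\Psi(\mathbb 1).$$

By (13), $X_m+Y_m\ge2D_i-C\zeta$. For small $\zeta$, (8) again contradicts the definition of $\mathcal S$. □

## 4. ILLUSTRATIVE RESULTS

We evaluate the limits in three cases. All values refer to $M\to\infty$ under Assumptions 1 and 2, and they come from the formulas rather than from simulation.

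**A fixed game.** Let $q_1=1$ and $q_i=0$ afterwards. On the shared link, the number of bits needed to bring both teams to an MSD of $\epsilon<\gamma^2$ is

$$(1+o(1))\,\frac{M}{1-\gamma^2}\,\log_2\frac{\gamma^2}{\epsilon}.$$

On the duplex link, the optimal learning curves decay like $2^{-2\lambda i}$, where

$$\lambda=\tfrac12\Big(R_1+R_2-\sqrt{(R_1-R_2)^2+4\gamma^4R_1R_2}\Big)$$

is the smaller eigenvalue of $\Lambda$. As $R_2$ grows, $\lambda$ saturates at $(1-\gamma^4)R_1$.

**Tracking with equal rates.** The optimal steady-state MSD of each team is

$$\frac{\gamma^2q}{2^{2(1-\gamma^2)R}-1}.$$

For $\gamma=0.9$ and $R=1$, this is about $2.69q$. Inserting the ordinary source-coding rate $R$ in place of $(1-\gamma^2)R$ would predict $0.27q$.

**Tracking over a weak link.** When $R_1,R_2\to0$ in a fixed ratio, Corollary 1 gives for Team 1

$$\gamma^2d_\infty^y\sim\frac{\gamma^2q}{(2\ln2)(1-\gamma^4)}\Big(\frac1{R_2}+\frac{\gamma^2}{R_1}\Big).$$

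A team's accuracy is thus limited by the rate at which it sends, as well as the rate at which it receives. The opponent cannot locate its own equilibrium action without hearing from the team. As $\gamma\to1$, the two directions become equally important.

## 5. CONCLUSION

For two-network games with contractive best responses, we found the optimal learning curves and steady-state MSD over a rate-limited link, in the limit of large and equal dimensions. A quantized version of CD, with exact responses inside each team and small cross-team weights, is optimal among all interactive strategies. The converse gives no explicit threshold on the dimension, and the algorithm uses exponentially large codebooks. Finite-dimensional corrections, efficient codes and unequal dimensions remain open.
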